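\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks

\title{Privacy Filtering with Renewal:\\ An Optimal Threefold Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a data handler who must decide when to stop answering adaptive requests. Taylor, Vippathalla and Coon gave a filter that bases this decision on realised privacy loss and is $(\epsilon,\delta)$-differentially private for arbitrary mechanisms. We extend their guarantee to a filter that can continue after theirs has halted. It renews its budget by tossing a coin whose bias depends on the database, so that the act of continuing cancels earlier privacy loss. For adaptive Gaussian linear queries on $\delta^{-o(1)}$ bits, and for general mechanisms satisfying concentrated differential privacy on low-dimensional database spaces, the filter admits three times the total cost allowed by the R\'enyi filter, with probability tending to one as $\delta\to0$. The factor of three is optimal. On a repeated Gaussian counting query no filter exceeds it, and no filter that uses only the transcript improves on the R\'enyi filter to first order.
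\end{abstract}

\section{Introduction}

A sensitive database is rarely used only once. An analyst, or a training algorithm, issues requests in sequence and chooses each in the light of earlier answers. A privacy filter \cite{RRUV} ends this interaction in time to preserve differential privacy (DP), and its value lies in how long it can wait.

Most filters add up worst case parameters of the mechanisms that have been run. Such mechanism-level filters are available for R\'enyi DP (RDP) \cite{FZ,Lec}, for advanced composition \cite{WRRW} and for Gaussian DP \cite{ST,KTH}. Recent work examines when whole privacy profiles can be used in the same way \cite{Regehr,Tran}. For mechanisms that are $\rho_i$-zero-concentrated DP (zCDP) \cite{BS}, the RDP filter continues until
\begin{equation}\label{eq:quarter}
\sum_i\rho_i=\Bigl(\frac14+o(1)\Bigr)\frac{\epsilon^2}{\log(1/\delta)},\qquad\delta\to0.
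\end{equation}

Realisation-level filters also use the released outputs. Pan \cite{Pan} gave one for pure local privacy. Taylor, Vippathalla and Coon \cite{TVC}, in the work closest to ours, gave one that is $(\epsilon,\delta)$-DP for every sequence of mechanisms. They observed numerical gains on a space of two databases, and suggested combining their approach with R\'enyi composition. They later constructed processes on which realisation-level filters beat all mechanism-level filters by an arbitrary factor \cite{TVC2}. All of these stopping rules are \emph{public}, meaning that they consult only the transcript and independent randomness. We show that no public rule improves on \eqref{eq:quarter} for the Gaussian counting query of \cite{TVC}, once all databases of a large enough size are admitted.

In this paper, we let the stopping decision depend on the database and use that dependence to cancel privacy loss. The resulting filter is $(\epsilon,\delta)$-DP for any sequence of mechanisms, and can run the filter of \cite{TVC} as its first stage (Theorem~\ref{thm:privacy}). For two broad classes of adaptive mechanisms, it replaces the $1/4$ in \eqref{eq:quarter} by $3/4$ (Theorem~\ref{thm:utility}). No filter achieves a larger constant (Theorem~\ref{thm:converse}). The mechanisms are run on the whole database, and their outputs are released unaltered.

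\section{Privacy Filtering}

We use the model of \cite{TVC}. The database space $\cX$ is finite and connected under a symmetric neighbouring relation $\sim$. Write $d(x,z)$ for the graph distance and $\cN(x,a)$ for the closed ball of radius $a$. At step $i$, an adversary chooses a request $R_i$ using $(R^{i-1},Y^{i-1})$ and its own randomness. The output $Y_i$ has a known density $p_x(y_i\mid r^i,y^{i-1})$ with respect to a probability kernel that does not depend on $x$. The number of requests is bounded by an arbitrary constant, which enters none of our estimates.

The likelihood of $z$ and the cumulative privacy loss are
\[
\Lambda_t(z):=\prod_{i\le t}p_z(Y_i\mid R^i,Y^{i-1}),\quad
L^{(t)}(x,z):=\log\frac{\Lambda_t(x)}{\Lambda_t(z)},
\]
and $L_i(x,z)$ is the loss in step $i$. Stopping times refer to the filtration $\cH_t:=\sigma(R^{t+1},Y^t)$ of the unfiltered interaction.

A \emph{filter} determines the number $T$ of released outputs. We require only that it cannot see the future: the event $\{T\ge t\}$ is decided by $(R^t,Y^t)$, the database and independent randomness. A filter is \emph{public} if it does not use the database. Our converse results cover filters that inspect $Y_t$ before releasing it, although our own filter does not do so.

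\begin{definition}[\cite{TVC}]
A filter is $(\epsilon,\delta)$-DP if
\[
P_x\bigl((R^T,Y^T)\in\mathcal S\bigr)\le e^\epsilon P_{x'}\bigl((R^T,Y^T)\in\mathcal S\bigr)+\delta
\]
for all adversaries, all $x\sim x'$ and all measurable $\mathcal S$.
\end{definition}

\subsection{Mechanism-Level Privacy Accounting}

Mechanism $i$ is $\rho_i$-zCDP if, for all $\alpha>1$, the R\'enyi divergence of order $\alpha$ between its output laws on neighbours is at most $\alpha\rho_i$. Here $\rho_i$ may depend on $(r^i,y^{i-1})$, and we put $v_t:=\sum_{i\le t}\rho_i$. For databases at distance $d$, the divergence is at most $\alpha\rho_id^2$ \cite[Prop.~1.9]{BS}. Hence, for $\lambda>0$,
\begin{equation}\label{eq:supermart}
\exp\bigl(\lambda L^{(t)}(x,z)-\lambda(\lambda+1)v_t\,d(x,z)^2\bigr)
\end{equation}
is a supermartingale under $P_x$.

The RDP filter with budget $\bar\rho$, started at any stopping time, accepts requests for as long as their parameters sum to at most $\bar\rho$. By \eqref{eq:supermart} and Markov's inequality, the loss it accumulates between neighbours exceeds $\gamma>\bar\rho$ with probability at most
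\begin{equation}\label{eq:rdptail}
\exp\bigl(-(\gamma-\bar\rho)^2/(4\bar\rho)\bigr).
\end{equation}
Setting $\gamma=\epsilon$ gives \eqref{eq:quarter}.

\subsection{Realisation-Level Privacy Accounting}

The \emph{look-ahead filter} of \cite{TVC} has parameters $\tilde\delta,\theta\in[0,1)$ and $N\ge1$. For a pair $x\sim x'$, let $G_i$ be the event that
\[
\sup_{r_{i+1}}P_x\bigl(L^{(i+1)}(x,x')>\epsilon\mid R^i,Y^i,r_{i+1}\bigr)\le\tilde\delta.
\]
Beginning with a dummy step $i=0$, the filter tests whether $P_x(G_i\mid r^i,y^{i-1})\ge1-\theta$ for every pair. It then releases $y_i$, and halts if the test failed or $i=N$.\footnote{One version of \cite{TVC} optimises over $r_{i+1}$ outside the outer probability. We follow the version with the supremum inside, which is needed because $r_{i+1}$ may depend on $y_i$.} The main theorem of \cite{TVC} states that this filter is $(\epsilon,\delta)$-DP if $\tilde\delta+\theta(1-\tilde\delta)N\le\delta$. We use the following exact form, proved in Appendix~\ref{app:lookahead}.

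\begin{proposition}\label{prop:lookahead}
For all $x\sim x'$, the look-ahead filter satisfies
\[
P_x\bigl(L^{(T)}(x,x')>\epsilon\bigr)\le\delta^*:=1-(1-\tilde\delta)(1-\theta)^{N-1}.
\]
For some mechanisms, it is not $(\epsilon,\delta)$-DP for any $\delta<\delta^*$.
\end{proposition}

The filter must protect every pair, however far from the true database. To see the effect, let $\cX=\{0,1\}^m$ and $r(x)=\sum_kx_k$, and let $Y_i=r(x)+Z_i$ with independent centred Gaussian noise of variance $\sigma^2$. After one release, the losses for the counts $(1,0)$ and $(m-1,m)$ sum to $(m-1)/\sigma^2$. If $m>2\epsilon\sigma^2+1$, one of them exceeds $\epsilon$, and for that pair $L^{(3)}>\epsilon$ has conditional probability above $1/2$. Passing the test at step 2 would bound this probability by $\tilde\delta+\theta(1-\tilde\delta)\le\delta$. Thus $T\le2$ whenever $\delta\le1/2$.

\section{A Privacy Filter with Renewal}

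Suppose the transcript favours $x$ over $x'$ by a loss $l$. If the handler continues with probability $e^{-a}p$ under $x$ and $p$ under $x'$, then an adversary who sees the interaction continue is left with loss $l-a$. Halting raises the loss, but only slightly if $p$ is small, since both databases then halt almost surely. With two databases this is a costly way to recover budget. On a large space, however, the pairs with large loss are typically far from the true database, and only databases near those pairs need a small continuation probability.

Our filter runs in $J$ \emph{epochs}, which end at stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_J$. Fix $\kappa,\gamma>0$ such that
\[
b:=\epsilon-\gamma-3\kappa\ge0.
\]
The epoch budgets are $\epsilon_1:=\epsilon-2\kappa$ and $\epsilon_j:=\gamma$ for $j\ge2$. We require that, for every adversary and all $x\sim x'$, the unfiltered interaction satisfies
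\begin{equation}\label{eq:epoch}
P_x\Bigl(\sum_{\tau_{j-1}<i\le\tau_j}L_i(x,x')>\epsilon_j\Bigr)\le\delta_j.
\end{equation}
By Proposition~\ref{prop:lookahead}, a fresh run of the look-ahead filter provides such an epoch for arbitrary mechanisms. For zCDP mechanisms, so does the RDP filter.

We also fix $\delta_0\ge0$ and, for each $z$, a \emph{rival likelihood} $\bar\Lambda_t(z)$. This is any fixed convex combination of products of conditional output densities, for instance an average of $\Lambda_t(z')$ over databases $z'$. It serves to recognise when $z$ has become implausible.

Between epochs, the filter performs a \emph{renewal}. Let $w_{j-1}(z)$ be the probability, given the transcript, that database $z$ would have passed the first $j-1$ renewals. Define
\begin{align}
q_j(z)&:=w_{j-1}(z)\Lambda_{\tau_j}(z),\label{eq:q}\\
\cZ_j&:=\{z:q_j(z)>\delta_0\bar\Lambda_{\tau_j}(z)\},\label{eq:live}\\
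\hat q_j(z)&:=\min_{z'\in\cZ_j}e^{b\,d(z,z')}q_j(z'),\qquad z\in\cZ_j.\label{eq:env}
\end{align}
Thus $q_j$ is the likelihood of everything the adversary has seen, including the absence of a halt. We call the databases in $\cZ_j$ \emph{live}. On them, $\hat q_j$ is the largest function below $q_j$ whose logarithm is $b$-Lipschitz.

Let $\cB_j$ consist of the databases that are not live, together with the live ones for which $\hat q_j<q_j$. Put
\begin{equation}\label{eq:g}
g_j(z):=\bigl(1+\kappa e^{\kappa d(z,\cB_j)}\bigr)^{-1},
\end{equation}
with $g_j:=0$ if $\cB_j$ is empty. The continuation probability is
\begin{equation}\label{eq:pi}
\pi_j(z):=\begin{cases}(1-g_j(z))\,\hat q_j(z)/q_j(z),&z\in\cZ_j,\\0,&z\notin\cZ_j.\end{cases}
\end{equation}
The factor $\hat q_j/q_j$ cancels the excess loss. The factor $1-g_j$ hides this cancellation from an adversary who sees a halt.

\begin{algorithm}[t]
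\caption{Privacy filter with renewal}\label{alg:renew}
\DontPrintSemicolon
Input: $x$, $\epsilon$, $\kappa$, $\gamma$, $\delta_0$, epoch rules, rival likelihoods\;
$w_0(z)\leftarrow1$ for all $z$\;
\For{$j=1,\dots,J$}{
Answer requests until epoch $j$ ends\;
\lIf{$j=J$}{halt}
Compute $\pi_j$ from \eqref{eq:q}--\eqref{eq:pi}\;
With probability $1-\pi_j(x)$, halt\;
$w_j(z)\leftarrow w_{j-1}(z)\pi_j(z)$ for all $z$\;
}
\end{algorithm}

Algorithm~\ref{alg:renew} draws on three known ideas. Formula \eqref{eq:env} is McShane's Lipschitz envelope \cite{McS}, which Borgs, Chayes, Smith and Zadik \cite{BCSZ} applied to output densities to extend private algorithms. A randomised test of the distance to a bad set, as in \eqref{eq:g}, underlies propose-test-release \cite{DL,RZW}. The rule \eqref{eq:live} is a mixture likelihood ratio test \cite{Rob}, applied here to the filtered likelihood.

\section{Privacy Guarantee}

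The epoch budgets sum to $\epsilon-2\kappa+(J-1)\gamma$, which can be arbitrarily large. Nevertheless, the whole interaction has privacy parameter $\epsilon$.

\begin{theorem}\label{thm:privacy}
For any sequence of mechanisms and any epochs satisfying \eqref{eq:epoch}, Algorithm~\ref{alg:renew} is $(\epsilon,\delta)$-DP with
\[
\delta=e^\epsilon\delta_0+\sum_{j=1}^J\delta_j.
\]
Moreover, $T\ge\tau_1$ in every execution.
\end{theorem}

\begin{proof}
The last claim is immediate. For the first, fix an adversary and $x\sim x'$. We prove the guarantee for a larger view, consisting of the index $j$ of the final epoch and $(R^{\tau_j+1},Y^{\tau_j})$.

Let $Q$ be the law of the unfiltered interaction when outputs are drawn from the dominating kernels. Requests depend on the database only through past outputs, so the unfiltered law under $z$ has density $\Lambda_{\tau_j}(z)$ with respect to $Q$ on $\cH_{\tau_j}$. Setting $\pi_J:=0$, the view therefore has density
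\begin{equation}\label{eq:density}
q_j(z)\bigl(1-\pi_j(z)\bigr)
\end{equation}
on the part where epoch $j$ is final. We compare the two factors in turn.

The distance to $\cB_j$ changes by at most one between neighbours. Hence $g_j$ and $1-g_j$ each change by a factor of at most $e^\kappa$. Outside $\cB_j$ we have $1-\pi_j=g_j$. On $\cB_j$ we have $g_j=1/(1+\kappa)\ge e^{-\kappa}$ and $g_j\le1-\pi_j\le1$. Thus $g_j\le1-\pi_j\le e^\kappa g_j$ everywhere, and
\begin{equation}\label{eq:halt}
1-\pi_j(x)\le e^{2\kappa}\bigl(1-\pi_j(x')\bigr).
\end{equation}
This also holds for $j=J$.

Next, if $x'\in\cZ_j$, then
\begin{equation}\label{eq:reset}
q_j(x)\pi_j(x)\le e^{b+\kappa}q_j(x')\pi_j(x').
\end{equation}
Indeed, the left side is zero if $x\notin\cZ_j$. Otherwise, \eqref{eq:env} and the triangle inequality give $\hat q_j(x)\le e^b\hat q_j(x')$, and $1-g_j$ contributes at most $e^\kappa$.

Let $C_j$ be the event that the product of the output densities in epoch $j$ is at most $e^{\epsilon_j}$ times as large under $x$ as under $x'$. Let $D_j:=\{x'\in\cZ_j\}$, and let $D_0$ be the sure event. A database that is not live has weight zero thereafter, so the events $D_j$ decrease. On $C_j\cap D_{j-1}$ we have
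\begin{equation}\label{eq:before}
q_j(x)\le e^{\epsilon-2\kappa}q_j(x').
\end{equation}
For $j=1$ this is the definition of $C_1$. For $j\ge2$ it follows from \eqref{eq:reset} at renewal $j-1$, since $b+\kappa+\gamma=\epsilon-2\kappa$.

Call a view with final epoch $j$ good if $C_j\cap D_{j-1}$ holds. By \eqref{eq:density}, \eqref{eq:halt} and \eqref{eq:before}, the density of a good view under $x$ is at most $e^\epsilon$ times its density under $x'$. It remains to show that bad views have $P_x$-probability at most $\delta$.

By \eqref{eq:epoch}, some $C_j$ fails with probability at most $\sum_{j\ge1}\delta_j$. If none fails and the view is bad, then for some $j<J$ the filter reached renewal $j$ on the event $E_j:=C_j\cap D_{j-1}\cap D_j^c$. By \eqref{eq:before} and \eqref{eq:live}, the probability of this is at most
\[
\sum_{j<J}\E_Q\bigl[q_j(x)\mathbf 1_{E_j}\bigr]
\le e^\epsilon\delta_0\sum_{j<J}\E_Q\bigl[\bar\Lambda_{\tau_j}(x')\mathbf 1_{E_j}\bigr].
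\]
The events $E_j\in\cH_{\tau_j}$ are disjoint. Also, $\bar\Lambda_{\tau_j}(x')$ is the density on $\cH_{\tau_j}$ of a probability measure that does not depend on $j$, namely the mixture of the rival models. The last sum is therefore at most one.
\end{proof}

Theorem~\ref{thm:privacy} extends the theorem of \cite{TVC} even at identical $(\epsilon,\delta)$. Take any parameters allowed there with $\theta>0$. Bernoulli's inequality gives $\delta-\delta^*\ge\theta(1-\tilde\delta)$. Use that look-ahead filter as epoch 1, and run Algorithm~\ref{alg:renew} with parameter $\epsilon+2\kappa$. Since $(\epsilon+2\kappa,\delta')$-DP implies $(\epsilon,\delta'+2\kappa)$-DP, the result is $(\epsilon,\delta)$-DP whenever
\[
2\kappa+e^{\epsilon+2\kappa}\delta_0+\sum_{j\ge2}\delta_j\le\theta(1-\tilde\delta),
\]
and it never halts earlier. The gains in the next section use a small constant $\kappa$ instead, which leaves the first epoch the budget $\epsilon-2\kappa$.

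\section{Utility of the Filter with Renewal}

Throughout this section, $\epsilon>0$ is fixed, $\delta\to0$ and $\ell:=\log(1/\delta)$. The mechanisms and the database space may vary with $\delta$. We assume that the mechanisms are $\rho_i$-zCDP, with adaptively chosen parameters that are uniformly $o(1/\ell)$. This is the regime in which many releases are possible. We treat two settings.

\begin{itemize}
\item[(a)] \emph{General mechanisms, low dimension.} There is $D\ge1$ with $D=o(\ell/\log\ell)$ such that $|\cN(x,a)|\le(a+1)^D$ for all $x$ and $a$.
\item[(b)] \emph{Gaussian linear queries.} Here $\cX=\{0,1\}^m$ with $\log m=o(\ell)$, and $Y_i=A_ix+Z_i$ for a standard Gaussian vector $Z_i$. The adversary chooses the matrix $A_i$, with any number of rows, and its columns have squared norm at most $2\rho_i$.
\end{itemize}

Setting (a) covers mechanisms that see the data through a histogram with $o(\ell/\log\ell)$ cells, for any number of records, by taking $\cX$ to be the set of histograms. Setting (b) covers noisy full-batch gradient descent when $x$ indicates which of $m$ known candidate records are present.

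\begin{theorem}\label{thm:utility}
Fix $c<3/4$. In either setting, there are parameters, rival likelihoods and epochs $2,\dots,J$ with the following property. For any first epoch satisfying \eqref{eq:epoch} with $\delta_1=\delta/2$, Algorithm~\ref{alg:renew} is $(\epsilon,\delta)$-DP for all small $\delta$, and with probability $1-o(1)$ it answers every request $t$ such that
\[
\sum_{i\le t}\rho_i\le\frac{c\,\epsilon^2}{\log(1/\delta)}.
\]
The convergence is uniform over databases and adversaries. The parameters $\kappa$, $\gamma$ and $J$ depend only on $\epsilon$ and $c$.
\end{theorem}

The proof is in Appendix~\ref{app:utility}. The first epoch may be the look-ahead filter, and the later epochs are RDP filters, so this is a combination of the kind suggested in \cite{TVC}. The next result, proved in Appendix~\ref{app:converse}, shows that the constant is optimal. It also shows that both the use of the database and some restriction on $\cX$ are necessary.

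\begin{theorem}\label{thm:converse}
Let $\rho:=1/(2\sigma^2)=o(1/\ell)$, fix $c>0$, and put $n:=\lceil c\epsilon^2/(\rho\ell)\rceil$. Consider the repeated Gaussian counting query on $\{0,1\}^m$, with $m\ge6\ell/\epsilon$.
\begin{enumerate}
\item If $c>3/4$, every $(\epsilon,\delta)$-DP filter has $\max_xP_x(T\ge n)\to0$.
\item If $c>1/4$, every public $(\epsilon,\delta)$-DP filter has $\max_xP_x(T\ge n)\to0$.
\end{enumerate}
Furthermore, there is a repeated $\rho$-zCDP Gaussian linear query with $\log m=(1+o(1))\ell$ for which, at $x=0$, every $(\epsilon,\delta)$-DP filter has $P_x(T\ge n)\to0$ whenever $c>1/4$.
\end{theorem}

The counting query falls under setting (a) for every $m$. To first order, the largest number of its releases that can be sustained is therefore
\[
\frac12\,\frac{\epsilon^2\sigma^2}{\log(1/\delta)}\quad\text{and}\quad
\frac32\,\frac{\epsilon^2\sigma^2}{\log(1/\delta)}
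\]
for public filters and for all filters respectively. The first bound applies to every level of the hierarchy in \cite{TVC2}, with or without randomisation.

An informal calculation explains the constant. Measure the cost $s$ in units of $\epsilon^2/\ell$, the distance $u$ from the true database in units of $\ell/\epsilon$, and log-likelihoods in units of $\ell$. A database at distance $u$ falls behind the true one by $su^2$. It can be discarded once this deficit reaches $1$, and until then privacy requires the deficit to have slope at most $1$ in $u$. The requirement first binds at $s=1/4$ and $u=2$, where a public filter must stop. Renewal holds the slope at $1$, and the edge of the live set then moves inwards at speed $u^2$. The true database is affected only when that edge reaches $u=1$, which happens at
\[
s=\frac14+\int_1^2\frac{du}{u^2}=\frac34.
\]

\section{Discussion and Future Direction}

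A public filter is designed so that stopping reveals nothing beyond the transcript. We have shown that this restriction can be removed for arbitrary mechanisms, and that for a repeated Gaussian count it costs exactly a factor of three to first order. The comparison keeps the mechanisms fixed. Methods that drop records \cite{FZ} or change the noise address a different question.

Theorem~\ref{thm:privacy} holds for all parameter values, but Theorems~\ref{thm:utility} and~\ref{thm:converse} are asymptotic. We have not optimised the lower order terms, and we do not claim a threefold gain at moderate $\delta$. Computation is a second limitation. Like the look-ahead filter, a renewal ranges over the database space. This takes polynomial time for histograms with a fixed number of cells, given the densities, but a direct implementation in setting (b) takes time exponential in $m$.

Two questions remain. One is whether the convexity present in setting (b) permits an efficient renewal. The other is how the optimal constant falls from $3/4$ to $1/4$ as $\log m/\log(1/\delta)$ grows from $0$ to $1$.

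\appendices

\section{Proof of Proposition~\ref{prop:lookahead}}\label{app:lookahead}

Fix $x\sim x'$. We show by backward induction on $i\in\{1,\dots,N\}$ that, on $\{T\ge i\}\cap G_{i-1}$,
\[
P_x\bigl(L^{(T)}\le\epsilon\mid R^i,Y^{i-1}\bigr)\ge(1-\tilde\delta)(1-\theta)^{N-i}.
\]
Whether $T=i$ is decided by $(R^i,Y^{i-1})$. If $T=i$, then $G_{i-1}$ gives the lower bound $1-\tilde\delta$. Otherwise $i<N$ and the test at step $i$ was passed. Then $G_i$ has conditional probability at least $1-\theta$, and the claim for $i+1$ applies. Finally, either $T=0$ and there is no loss, or the dummy test was passed and the deterministic event $G_0$ holds. The case $i=1$ gives the bound.

For sharpness, let the first $N-1$ outputs be coins that ignore the data and show heads with probability $\theta$, except that every output after a head equals $x$. If no head occurs, let $Y_N$ equal $x$ with probability $\tilde\delta$, and an erasure otherwise. Each test at a step $i<N$ with no earlier head is passed. Hence $x$ is disclosed with probability $\delta^*$. \hfill$\square$

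\section{Proof of Theorem~\ref{thm:utility}}\label{app:utility}

\subsection{Parameters}

Choose $\gamma\in(0,\epsilon/4]$ so small that $\beta:=\epsilon-3\gamma$ satisfies $c\epsilon^2(1+\gamma)\le3\beta^2/4$. Set
\begin{gather*}
J:=1+\lceil16\epsilon^2/\gamma^2\rceil,\quad\kappa:=\gamma/J,\quad\delta_0:=e^{-\epsilon}\delta/4,\\
\ell':=(1+\gamma)\ell,\quad K:=\log(1+1/\kappa),\quad v^*:=c\epsilon^2/\ell.
\end{gather*}
Then $b\ge\epsilon-2\gamma\ge2\gamma$ and $1-g_j\ge e^{-K}$.

Epochs $2,\dots,J$ are RDP filters with budget $\bar\rho:=\gamma^2/(8\ell)$. By \eqref{eq:rdptail}, they satisfy \eqref{eq:epoch} with $\delta_j=\delta^{2-o(1)}$. Theorem~\ref{thm:privacy} then gives $(\epsilon,\delta)$-DP for small $\delta$.

Let $T^*$ be the last step with $v_t\le v^*$. An RDP epoch that ends by meeting its budget has cost more than $\bar\rho/2$ for small $\delta$, since $\rho_i=o(1/\ell)$. As $(J-1)\bar\rho/2>v^*$, we have $\tau_J\ge T^*$. It thus suffices to show that the true database $x$ passes every renewal $j<J$ with $\tau_j\le T^*$. Below, $j$ ranges over these renewals.

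In setting (a), let $\bar\Lambda_t(z)$ be the average of $\Lambda_t(z')$ with weights proportional to $(d(z,z')+1)^{-D-2}$. In setting (b), the Gaussian likelihood $\Lambda_t$ is defined at every real vector. Put
\[
k:=\Bigl\lceil\sqrt{\ell/\log(2m+1)}\Bigr\rceil,\qquad h:=\ell k^{1/3},
\]
so that $k\to\infty$ and $k\log(2m+1)=o(\ell)$. Let $\bar\Lambda_t(z)$ be the average of $\Lambda_t\bigl(z+\frac hk\sum_{i=1}^k\eta_i\bigr)$ over the $(2m+1)^k$ choices of $\eta_i\in\{0,\pm e_1,\dots,\pm e_m\}$, where the $e_i$ are the unit vectors.

\subsection{Typical Transcripts}

Define the deficit of $z$ at renewal $j$ by
\begin{equation}\label{eq:V}
V_j(z):=\log\frac{\Lambda_{\tau_j}(x)}{q_j(z)}=L^{(\tau_j)}(x,z)-\log w_{j-1}(z).
\end{equation}

\begin{lemma}\label{lem:typical}
Fix $a\ge1$. With probability $1-o(1)$ under the unfiltered law $P_x$, the following hold for all $j$ and $z$, where $d=d(x,z)$.
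\begin{enumerate}
\item[(i)] If $d\le\ell^2$, the loss between $x$ and $z$ in epoch $j$ is at most $(v_{\tau_j}-v_{\tau_{j-1}})d^2+\kappa d$.
\item[(ii)] If $z\in\cZ_j$, then $V_j(z)\le\max\{\ell',\kappa d\}$.
\item[(iii)] If $d\le a$, then $|L^{(\tau_j)}(x,z)|\le\gamma/2$ and $\bar\Lambda_{\tau_j}(z)\le\delta^{-1/2}\Lambda_{\tau_j}(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $M$ with probability at most $1/M$. One such process is $\bar\Lambda_t(z)/\Lambda_t(x)$. Since $|\cN(x,a)|=e^{o(\ell)}$ in both settings, a union bound gives the second part of (iii).

\emph{Setting (a).} Restart \eqref{eq:supermart} at $\tau_{j-1}$. For $d\ge1$ and $\lambda=\kappa/(2v^*d)$, item (i) fails for a given $j$ and $z$ with probability at most
\[
\exp(\lambda^2v^*d^2-\lambda\kappa d)=\exp\bigl(-\kappa^2/(4v^*)\bigr)=e^{-\Omega(\ell)}.
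\]
There are at most $J(\ell^2+1)^D=e^{o(\ell)}$ cases.

For $\lambda\ge1$ and $d\le a$, the R\'enyi bounds in the two directions show that both processes $\exp(\pm\lambda L^{(t)}(x,z)-2\lambda^2v_ta^2)$ are supermartingales. Take $\lambda=\gamma/(8v^*a^2)$, which exceeds $1$ for small $\delta$. The first part of (iii) then fails for a given $z$ with probability at most $2\exp(-\gamma^2/(32v^*a^2))=e^{-\Omega(\ell)}$, and a union bound applies.

The unnormalised rival weights sum to at most $\sum_{i\ge1}i^{-2}<2$. Keeping only the term $z'=x$ in \eqref{eq:live}, a live $z$ satisfies
\[
V_j(z)\le\log(2/\delta_0)+(D+2)\log(d+1).
\]
The right side is $(1+o(1))\ell$ for $d\le\ell^2$, and $O(d/\ell)$ for $d>\ell^2$. This gives (ii).

\emph{Setting (b).} For $y\in\mathbb R^m$,
\[
f_t(y):=\log\frac{\Lambda_t(x)}{\Lambda_t(x+y)}=\frac12\sum_{i\le t}\|A_iy\|_2^2-\langle\xi_t,y\rangle,
\]
where $\xi_t:=\sum_{i\le t}A_i^\top Z_i$. Note that $\frac12\|A_iy\|_2^2\le\rho_i\|y\|_1^2$. Each coordinate of $\xi_t$ has conditionally centred Gaussian increments of variance at most $2\rho_i$. For every fixed $\omega>0$, Ville's inequality gives
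\[
P_x\Bigl(\max_{t\le T^*}\|\xi_t\|_\infty>\omega\Bigr)\le2m\,e^{-\omega^2/(4v^*)}\to0.
\]
Since $v^*\to0$, taking $y=z-x$ and $\omega=\min\{\kappa/2,\gamma/(4a)\}$ proves (i) and the first part of (iii).

For (ii) we use Maurey's sampling argument \cite{Pis}. Let $y=z-x$, $f=f_{\tau_j}$ and $\lambda=h/\max\{h,d\}$. Draw $\eta_1,\dots,\eta_k$ independently. Each equals $-y_ie_i$ with probability $\lambda/h$ for each of the $d$ nonzero coordinates $i$ of $y$, and is zero otherwise. Then $\eta:=\frac hk\sum_i\eta_i$ has mean $-\lambda y$. As $f$ is a convex quadratic with $f(0)=0$,
\[
\E f(y+\eta)\le f((1-\lambda)y)+\frac{v^*h^2}{k}\le(1-\lambda)f(y)+o(\ell).
\]
Some value of $\eta$ attains this bound. Keeping only that term of the rival likelihood, a live $z$ satisfies
\[
V_j(z)\le\log\frac1{\delta_0}+k\log(2m+1)+(1-\lambda)f(y)+o(\ell).
\]
By \eqref{eq:V}, $f(y)\le V_j(z)$. Hence $\lambda V_j(z)\le(1+o(1))\ell$, that is, $V_j(z)\le(1+o(1))\max\{\ell,k^{-1/3}d\}$. This gives (ii).
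\end{proof}

\subsection{A Bound on the Deficit}

For $s,u\ge0$, put $\phi(s):=1/(s+1/4)$ and
\[
F(s,u):=\min\bigl\{1,\ \max\{su^2,\ u+1-\phi(s)\}\bigr\}.
\]

\begin{lemma}\label{lem:F}
The function $F(s,\cdot)$ is $1$-Lipschitz, and $F(s,0)=0$ for $s\le3/4$. For $s'\ge s$,
\begin{equation}\label{eq:growth}
\min\{1,\ F(s,u)+(s'-s)u^2\}\le F(s',u).
\end{equation}
\end{lemma}

\begin{proof}
A slope above $1$ could occur only where the parabola lies strictly above the line and $1/(2s)<u<\phi(s)$. On that interval, the parabola minus the line is increasing. At $u=\phi(s)$ it equals $s\phi(s)^2-1\le0$, so there is no such point. The second claim holds because $\phi(s)\ge1$ for $s\le3/4$.

For \eqref{eq:growth}, we may assume that $F(s',u)<1$. Then $u<\phi(s')\le\phi(s)$, so
\[
\phi(s)-\phi(s')=(s'-s)\phi(s)\phi(s')\ge(s'-s)u^2.
\]
Both the parabola and the line therefore rise by at least $(s'-s)u^2$.
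\end{proof}

Let $s_j:=v_{\tau_j}\ell'/\beta^2$, which is at most $3/4$ by the choice of $\gamma$. Define
\[
\Psi_j(d):=\ell'F(s_j,\beta d/\ell')+j\kappa d.
\]
By Lemma~\ref{lem:F}, $\Psi_j(0)=0$ and $\Psi_j$ is Lipschitz with constant $\beta+j\kappa\le b-\kappa$. We claim that, on the event of Lemma~\ref{lem:typical}, every $z\in\cZ_j$ satisfies
\begin{align}
V_j(z)&\le\Psi_j(d(x,z))+(j-1)K,\label{eq:ind1}\\
V_j^+(z):=V_j(z)-\log\pi_j(z)&\le\Psi_j(d(x,z))+jK.\label{eq:ind2}
\end{align}
With $V_0^+:=0$ and $\cZ_0:=\cX$, \eqref{eq:ind2} holds at $j=0$. Assume it at $j-1$, and let $z\in\cZ_j\subseteq\cZ_{j-1}$ and $d=d(x,z)$. If $\kappa d\ge\ell'$, item (ii) gives \eqref{eq:ind1} directly. Otherwise $V_j(z)\le\ell'$, and $d\le\ell^2$ for small $\delta$. Now $V_j(z)$ is $V_{j-1}^+(z)$ plus the loss in epoch $j$. With $u=\beta d/\ell'$, item (i) gives
\begin{align*}
V_j(z)\le{}&\ell'\min\{1,F(s_{j-1},u)+(s_j-s_{j-1})u^2\}\\
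&+j\kappa d+(j-1)K,
\end{align*}
and \eqref{eq:ind1} follows from \eqref{eq:growth}. Finally, \eqref{eq:env} and \eqref{eq:pi} give
\[
V_j^+(z)\le K+\max_{z'\in\cZ_j}\{V_j(z')-b\,d(z,z')\}.
\]
Since $\Psi_j$ is $b$-Lipschitz, \eqref{eq:ind1} implies \eqref{eq:ind2}, completing the induction. In particular,
\begin{equation}\label{eq:linear}
V_j(z)\le(b-\kappa)\,d(x,z)+JK,\qquad z\in\cZ_j.
\end{equation}

\subsection{Survival of the True Database}

Fix any $a_{J-1}\ge1$, and define larger radii recursively by
\[
a_{j-1}:=(\epsilon a_j+JK+\gamma)/\kappa.
\]
These do not depend on $\delta$. Apply Lemma~\ref{lem:typical} with $a=a_0$. We show by induction that, on its event and for small $\delta$, the ball $\cN(x,a_j)$ is disjoint from $\cB_j$.

Suppose that this holds at all earlier renewals. On $\cN(x,a_{j-1})$ we then have $w_{j-1}=\prod_{i<j}(1-g_i)$. This product is at least $e^{-JK}$, and its logarithm is $\gamma$-Lipschitz because $J\kappa=\gamma$. Let $z\in\cN(x,a_j)$. By item (iii),
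\[
q_j(z)\ge e^{-JK-\gamma/2}\Lambda_{\tau_j}(x)>\delta_0\bar\Lambda_{\tau_j}(z)
\]
for small $\delta$, so $z$ is live.

To obtain $\hat q_j(z)=q_j(z)$, we need $V_j(z')-b\,d(z,z')\le V_j(z)$ for every live $z'\ne z$. If $z'\in\cN(x,a_{j-1})$, then \eqref{eq:V} and item (iii) give
\[
V_j(z')-V_j(z)\le\gamma+\gamma\,d(z,z')\le b\,d(z,z').
\]
Otherwise, \eqref{eq:linear} and $d(z,z')\ge d(x,z')-a_j$ give
\[
V_j(z')-b\,d(z,z')\le-\kappa a_{j-1}+JK+\epsilon a_j=-\gamma,
\]
whereas $V_j(z)\ge-\gamma/2$ by item (iii). This completes the induction.

Given such a transcript, $x$ fails renewal $j$ with probability $g_j(x)\le\kappa^{-1}e^{-\kappa a_{J-1}}$. Therefore
\[
P_x(T<T^*)\le o(1)+J\kappa^{-1}e^{-\kappa a_{J-1}},
\]
uniformly over $x$ and the adversary. The filter does not depend on $a_{J-1}$, so letting $\delta\to0$ and then $a_{J-1}\to\infty$ proves the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

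Iterating the DP inequality along a path gives, for every event $E$ of the released transcript,
\begin{equation}\label{eq:group}
P_z(E)\le e^{\epsilon d(z,z')}\Bigl(P_{z'}(E)+\frac{\delta}{e^\epsilon-1}\Bigr).
\end{equation}
For the first two parts, fix $x$. By symmetry, assume that at least half of its bits are zero. For $d\le3\ell/\epsilon$, let $x^{(d)}$ be obtained by changing the first $d$ zeros to ones. None of the bounds below depends on $x$.

\subsection{All Filters}

For an integer $M\ge2$ and $0\le i\le M+1$, put $u_i:=2-i/M$. Let $\Delta_0:=1/4$, and $\Delta_i:=1/(Mu_i^2)$ for $i\ge1$. As $M\to\infty$, the sum $\sum_i\Delta_i$ tends to $1/4+\int_1^2u^{-2}du=3/4$. Fix $M$ such that the sum is less than $c$.

Form consecutive blocks of outputs with lengths $n_i:=\lceil\Delta_i\epsilon^2/(\rho\ell)\rceil$. Since $\rho\ell\to0$, their total length is at most $n$ for small $\delta$. Call block $i$ \emph{low} if
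\[
\frac1{\sigma\sqrt{n_i}}\sum_{t\in\text{block }i}(Y_t-r(x))\le\ell^{1/4}.
\]
Under $x$, all blocks are low with probability $1-o(1)$. Under $z_i:=x^{(\lceil u_i\ell/\epsilon\rceil)}$, the left side is Gaussian with unit variance and mean at least $u_i\sqrt{2\Delta_i\ell}$. Hence
\begin{equation}\label{eq:low}
P_{z_i}(\text{block $i$ is low})\le\delta^{\Delta_iu_i^2-o(1)}.
\end{equation}

Let $E_i$ be the event that blocks $0,\dots,i$ are released in full and are all low. We claim that $P_{z_i}(E_i)\le\delta^{1-o(1)}$. For $i=0$ this follows from \eqref{eq:low}. If it holds for $i-1$, then \eqref{eq:group} gives
\[
P_{z_i}(E_{i-1})\le\delta^{1-1/M-o(1)}.
\]
The filter cannot see the future, so the outputs of block $i$ are independent of $E_{i-1}$ under $z_i$. Multiplying by \eqref{eq:low} proves the claim.

A last use of \eqref{eq:group}, with $u_{M+1}=1-1/M$, gives $P_x(E_{M+1})\le\delta^{1/M-o(1)}$. Thus $P_x(T\ge n)\le P_x(E_{M+1})+o(1)\to0$.

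\subsection{Public Filters}

Since $c>1/4$, we can choose $u$ with $1/(2c)<u<1/\sqrt c$. Put $d:=\lceil u\ell/\epsilon\rceil$, $z:=x^{(d)}$ and $z':=x^{(d+1)}$. Under $x$, the variable $W:=\sigma^{-2}\sum_{t\le n}(Y_t-r(x))$ is centred with variance $2n\rho=O(1/\ell)$. Let $E:=\{T\ge n,\ |W|\le\ell^{-1/4}\}$. On $E$,
\begin{align*}
L^{(n)}(z,z')&=n\rho(2d+1)-W=2cu\epsilon+o(1),\\
L^{(n)}(x,z)&=n\rho d^2-dW=(cu^2+o(1))\ell.
\end{align*}
For a public filter, the conditional probability of $E$ given $Y^n$ does not depend on the database. The first line and DP therefore give
\[
P_z(E)\le e^{-(2cu-1)\epsilon+o(1)}P_z(E)+\delta,
\]
so $P_z(E)=O(\delta)$. The second line gives $P_x(E)\le\delta^{1-cu^2-o(1)}\to0$. Finally, $P_x(T\ge n)\le P_x(E)+o(1)$.

\subsection{Large Database Spaces}

Take $M:=\lceil1/\delta\rceil$ disjoint groups of $\lceil3\ell/\epsilon\rceil$ bits. At every step, release the count of each group with independent Gaussian noise of variance $\sigma^2$. This query is $\rho$-zCDP. Let $x=0$, and let $W_g$ be the sum of the first $n$ outputs for group $g$, divided by $\sigma\sqrt n$.

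Choose $\alpha\in(0,1)$ with $\sqrt c\,(1+\alpha)>1$. Under $x$, the events $H_g:=\{W_g\le-\alpha\sqrt{2\ell}\}$ are independent, and each has probability $p=\delta^{\alpha^2+o(1)}$. Changing $\lceil(1-\alpha)\ell/(\epsilon\sqrt c)\rceil$ bits of group $g$ to ones raises the mean of $W_g$ by at least $(1-\alpha)\sqrt{2\ell}$. This lowers the probability of $H_g$ to at most $\delta$. By \eqref{eq:group} and the choice of $\alpha$,
\[
P_x(H_g,\ T\ge n)\le\delta^{1-(1-\alpha)/\sqrt c-o(1)}=o(p).
\]
Let $U:=\sum_g\mathbf 1_{H_g}$. Summing over $g$ gives $\E_x[U\mathbf 1_{\{T\ge n\}}]=o(Mp)$. Since $Mp\to\infty$, Chebyshev's inequality shows that $U\ge Mp/2$ with probability $1-o(1)$. Hence $P_x(T\ge n)\to0$. \hfill$\square$

\end{document}
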